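\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\CRIT}{\mathrm{Crit}}
\newcommand{\DIST}{\mathrm{dist}}
\numberwithin{equation}{section}

\title[Avoidance of non-strict saddle points]{Avoidance of non-strict saddle points\\ by comparison of trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Achour, Hryniewicz and Westdickenberg showed that almost every gradient trajectory avoids tamed weakly strict saddle points. Their proof blows up the saddle point and applies the center-stable manifold theorem. We give a short proof that needs neither construction. In a thin cone around a critical direction, a rescaling of the gradient is close to a symmetric linear map. One monotonicity inequality then shows that the set trapped in the cone meets each line of a fixed direction at most once. In an appendix we combine this with the gradient theorem of Kurdyka, Mostowski and Parusi\'nski to remove the tameness assumption in the real-analytic case.
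\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A gradient flow started at a random point is useful for minimization only if it is unlikely to end at a saddle point. When the Hessian has a negative eigenvalue, this is usually deduced from the center-stable manifold theorem; see~\cite{Lee,PP} for gradient descent. Achour, Hryniewicz and Westdickenberg~\cite{AHW} extended the conclusion to a class of saddle points where the Hessian may vanish altogether. The purpose of this paper is to give a simpler proof of their avoidance theorems. Beyond calculus, basic ODE theory and Fubini's theorem, the proof uses only the {\L}ojasiewicz gradient inequality, which is also used in~\cite{AHW}.

\subsection{Basic definitions and statement of the problem}

Throughout, $(M,g)$ is a smooth, connected, second countable Riemannian manifold of dimension $d$, and $f:M\to\R$ is smooth with critical set $\CRIT(f)$. We write $\varphi^t$ for the flow of $-\nabla f$, which need not be complete. The \textbf{Morse index} of a critical point is the number of negative eigenvalues of its Hessian. A \textbf{saddle point} is a critical point that is not a local extremum.

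Let $M_+$ be the set of points $w$ for which $\varphi^t(w)$ exists for all $t\geq0$. The \textbf{weak} and \textbf{strong stable sets} of $C\subset\CRIT(f)$ are
\begin{align*}
W^s_-(C)&=\{w\in M_+:\ \textstyle\inf_{t\geq0}\DIST(\varphi^t(w),C)=0\},\\
W^s_+(C)&=\{w\in M_+:\ \varphi^t(w)\text{ converges to a point of $C$ as }t\to+\infty\}.
\end{align*}
The problem is to decide when they have zero measure. For $K\subset M$ we also consider the \textbf{trapped} and \textbf{eventually trapped sets}
\[
W(K)=\{w\in M_+:\varphi^t(w)\in K\ \ \forall t\geq0\},\qquad
W_\infty(K)=\bigcup_{n\in\N}(\varphi^n)^{-1}\big(W(K)\big).
\]
Each $\varphi^n$ is a diffeomorphism between open subsets of $M$. Hence
\begin{equation}\label{eq_saturation}
W(K)\text{ has zero measure}\quad\Longrightarrow\quad W_\infty(K)\text{ has zero measure.}
\end{equation}

\subsection{Main results}

The following class was introduced in~\cite[Definition~1.1]{AHW}.

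\begin{definition}\label{def_weak}
Let $w_*$ be a saddle point at which
\[
f(\exp(v))=f(w_*)+P(v)+O(|v|^{k+1}),\qquad v\in T_{w_*}M,\quad v\to0,
\]
for a non-zero homogeneous polynomial $P$ of degree $k\geq2$. Let $p$ be the restriction of $P$ to the unit sphere. Then $w_*$ is \textbf{weakly strict} if the Morse index of $p$ is positive at each $z\in\CRIT(p)$ with $p(z)\geq0$. It is \textbf{tamed} if, in addition, $\CRIT(p)$ is discrete, that is, finite.
\end{definition}

The next three statements are Theorem~1.3, Corollary~1.4 and Theorem~1.5 of~\cite{AHW}.

\begin{theorem}\label{thm_strong}
If $C$ is a set of tamed weakly strict saddle points, then $W^s_+(C)$ has zero measure.
\end{theorem}

\begin{corollary}\label{cor_isolated}
The set $W^s_-(\{w_*\})$ has zero measure for every tamed weakly strict saddle point $w_*$ that is isolated in $\CRIT(f)$.
\end{corollary}

Both follow from a local statement, proved in Section~\ref{sec_local}.

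\begin{theorem}\label{thm_local}
Every tamed weakly strict saddle point has an open neighborhood $B$ such that $W(B)$ has zero measure.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm_strong} and Corollary~\ref{cor_isolated}]
By second countability, countably many of the neighborhoods given by Theorem~\ref{thm_local}, say $B_1,B_2,\dots$, cover $C$. Then $W^s_+(C)\subset\bigcup_iW_\infty(B_i)$, and~\eqref{eq_saturation} gives the theorem.

For the corollary, note that $f\geq f(w_*)$ along any trajectory starting in $W^s_-(\{w_*\})$. If such a trajectory did not converge to $w_*$, it would cross infinitely often a compact shell around $w_*$ that is free of critical points. This is impossible, since each crossing lowers $f$ by at least a fixed amount. Thus $W^s_-(\{w_*\})=W^s_+(\{w_*\})$.
\end{proof}

We come to the main theorem. It contains~\cite[Theorem~1.6]{AHW}, where it is also assumed that $g$ is real-analytic and that $C$ is a connected component of $\CRIT(f)$.

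\begin{theorem}\label{thm_main}
Let $M$ and $f$ be real-analytic. If $C$ is a compact set of tamed weakly strict saddle points, then $W^s_-(C)$ has zero measure.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm_strong} it is enough to show that
\begin{equation}\label{eq_weak_strong}
W^s_-(C)\subset W^s_+(C)\qquad\text{for every compact }C\subset\CRIT(f).
\end{equation}
This is the classical argument of {\L}ojasiewicz~\cite{Loj}; see also~\cite[Section~1]{KMP}. Let $w(t)$ be a trajectory starting in $W^s_-(C)$. If it is constant, it lies in $C$. Otherwise it never meets $C$, so by compactness $w(t_n)\to w_*\in C$ for some $t_n\to+\infty$. Therefore $h(t)=f(w(t))-f(w_*)$ decreases strictly to $0$.

The {\L}ojasiewicz inequality states that $|f-f(w_*)|^\vartheta\leq b\,|\nabla f|$ on a neighborhood $U$ of $w_*$, for some $b>0$ and $0<\vartheta<1$. Since $\dot h=-|\nabla f(w)|\,|\dot w|$, it gives $|\dot w|\leq-\frac{b}{1-\vartheta}\frac{d}{dt}h^{1-\vartheta}$ whenever $w\in U$. Hence, for $t\geq t_n$ and up to the first exit from~$U$,
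\[
\DIST(w(t),w_*)\leq\DIST(w(t_n),w_*)+\tfrac{b}{1-\vartheta}\,h(t_n)^{1-\vartheta}.
\]
The right-hand side tends to $0$ as $n\to\infty$. So for large $n$ there is no exit, and $w(t)\to w_*$.
\end{proof}

The substance thus lies in Theorem~\ref{thm_local}. In~\cite{AHW} it is proved by pulling the metric back to a cylinder, inverting it, and extending the rescaled gradient smoothly across the sphere where the metric degenerates. The $\omega$-limit sets of the new flow are located by means of regular values and a compactness argument on sequences of trajectories. Finally, center-stable manifolds are built by the graph transform. The recent center-stable set theorem of Mu\c{s}at and Boumal~\cite{MB}, designed for strict saddle points, also rests on the graph transform.

We keep from~\cite{AHW} the rescaling factor and the plan of treating one critical direction at a time. The covering argument above is also found there and in~\cite{PP}. The simplification comes from staying in Cartesian coordinates. There the rescaled gradient is in general not differentiable at the saddle point, but along each critical direction its derivative has a \emph{symmetric} limit $A$. Weak strictness forces trajectories trapped near that direction to decay faster than the slowest mode of $\dot x=-Ax$. The single inequality~\eqref{eq_monotone} shows that such trajectories are exceptional, and no invariant manifold has to be constructed.

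The tools have classical sources. Indefinite quadratic Lyapunov functions go back to Lyapunov and Chetaev. They were applied to exponentially weighted differences of solutions by R.~A.~Smith~\cite{Smith}, and Lemma~\ref{lem_compare} is a cone condition of that kind. The use of $p$ to control the direction of a trajectory goes back to Thom, Martinet and Kuiper; see~\cite[Section~2]{KMP}. Lemma~\ref{lem_direction} is an elementary instance of the stability of Morse decompositions~\cite{Conley}.

The method also applies to~\cite[Conjecture~1.7]{AHW}, which asks to remove tameness in the real-analytic case. We prove this in Appendix~\ref{app}. That deduction relies on a deep theorem from~\cite{KMP}, and nothing else in the paper depends on it.

\section{Proof of Theorem~\ref{thm_local}}\label{sec_local}

Fix a weakly strict saddle point $w_*$, with $k$, $P$ and $p$ as in Definition~\ref{def_weak}. Tameness is not used before subsection~\ref{ssec_direction}.

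\subsection{Normal coordinates and rescaling}\label{ssec_rescaling}

We work in normal coordinates $x\in\R^d$ on a small closed ball centered at $w_*=0$. From now on $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are Euclidean, $\partial$ is the Euclidean gradient, and $\nabla p(u)=\partial P(u)-\langle\partial P(u),u\rangle u$ is the gradient of $p$ on $\Sph$. For $x\neq0$ set
\[
Y(x)=|x|^{2-k}\,\nabla f(x),\qquad H(x)=|x|^{2-k}\,\partial P(x).
\]
The field $H$ is positively homogeneous of degree $1$, so $DH$ is positively homogeneous of degree $0$. Since $g_{ij}(0)=\delta_{ij}$, the smooth field $\nabla f-\partial P$ is $O(|x|^k)$, and by Taylor's formula its derivative is $O(|x|^{k-1})$. Writing $u=x/|x|$, we obtain
\begin{equation}\label{eq_Y}
\frac{Y(x)}{|x|}=\partial P(u)+O(|x|),\qquad DY(x)=DH(u)+O(|x|).
\end{equation}

Consider a gradient trajectory that starts at a non-zero point and stays in the coordinate ball for all $t\geq0$. It never reaches the rest point $0$. In the time variable $s=\int_0^t|x|^{k-2}$ it solves $\dot x=-Y(x)$. The radial and tangential parts of~\eqref{eq_Y}, together with Euler's identity $\langle\partial P(u),u\rangle=kp(u)$, give
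\begin{equation}\label{eq_motion}
\frac{d}{ds}\log|x|=-kp(u)+O(|x|),\qquad \frac{du}{ds}=-\nabla p(u)+O(|x|),
\end{equation}
with constants independent of the trajectory. The new time runs through all of $[0,+\infty)$. Indeed, if $s$ stayed bounded, the first equation would bound $|x|$ away from $0$, and the integral defining $s$ would diverge.

\subsection{Comparing trajectories in a cone}

We denote the spectrum of a matrix $A$ by $\sigma(A)$ and its operator norm by $\|A\|$.

\begin{lemma}\label{lem_compare}
Let $A$ be a symmetric matrix and $c>\min\sigma(A)$. Let $X$ be a $C^1$ vector field on an open convex set $K\subset\R^d$ such that $\|DX-A\|\leq\DIST(c,\sigma(A))$ on~$K$. Let $S$ be the set of initial values of those solutions $x:[0,+\infty)\to K$ of $\dot x=-X(x)$ for which $e^{cs}x(s)\to0$. Then $S$ has zero measure.
\end{lemma}

\begin{proof}
Put $L=A-cI$. For two such solutions $x,y$, let $v(s)=e^{cs}(x(s)-y(s))$. By the mean value inequality for $X-A$ on the convex set $K$,
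\[
\dot v=-Lv+\xi,\qquad|\xi|\leq\DIST(c,\sigma(A))\,|v|\leq|Lv|.
\]
Since $L$ is symmetric,
\begin{equation}\label{eq_monotone}
\frac{d}{ds}\langle Lv,v\rangle=-2|Lv|^2+2\langle Lv,\xi\rangle\leq0.
\end{equation}
As $v(s)\to0$, it follows that $\langle Lv(0),v(0)\rangle\geq0$. Thus $\langle L(x_0-y_0),x_0-y_0\rangle\geq0$ for all $x_0,y_0\in S$, and hence for all $x_0,y_0$ in the closure $\overline S$. But $L$ has an eigenvector with negative eigenvalue. Every line parallel to it meets $\overline S$ at most once, so $\overline S$ has zero measure by Fubini's theorem.
\end{proof}

For $z\in\Sph$ and small $\delta\in(0,1)$ consider the truncated cone
\[
K(z,\delta)=\{ru:\ 0<r<\delta,\ u\in\Sph,\ |u-z|<\delta\}.
\]
It is open and convex, being given by $|x|<\delta$ and $\langle x,z\rangle>(1-\delta^2/2)|x|$.

\begin{lemma}\label{lem_cone}
If $z\in\CRIT(p)$, then $W(K(z,\delta))$ has zero measure for all sufficiently small $\delta>0$.
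\end{lemma}

\begin{proof}
Put $a=kp(z)$, so that $\partial P(z)=az$. If $a<0$ and $\delta$ is small, then by~\eqref{eq_motion} the norm of a trajectory trapped in $K(z,\delta)$ would grow exponentially in $s$. So $W(K(z,\delta))$ is empty.

Let $a\geq0$. The matrix
\[
A=DH(z)=\partial^2P(z)+(2-k)\,a\,zz^T
\]
is symmetric. For a unit vector $e\perp z$, the Hessian of $p$ at $z$ satisfies
\begin{equation}\label{eq_hessian}
D^2p(z)(e,e)=\frac{d^2}{d\tau^2}\Big|_{\tau=0}P(z\cos\tau+e\sin\tau)=\langle Ae,e\rangle-a.
\end{equation}
By weak strictness this is negative for some $e$, so $\min\sigma(A)<a$. Choose $c\notin\sigma(A)$ with $\min\sigma(A)<c<a$. If $\delta$ is small, then~\eqref{eq_Y} and~\eqref{eq_motion} show that in $K(z,\delta)$
\[
\|DY-A\|\leq\DIST(c,\sigma(A)),\qquad\frac{d}{ds}\log|x|\leq-\frac{a+c}{2}<-c.
\]
By the second estimate, every trapped trajectory satisfies $e^{cs}x(s)\to0$. Now apply Lemma~\ref{lem_compare} with $X=Y$.
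\end{proof}

\subsection{Controlling directions}\label{ssec_direction}

It remains to see that a trajectory trapped near $w_*$ ends up in one of these cones.

\begin{lemma}\label{lem_direction}
Suppose that $\CRIT(p)$ is finite. For every $\delta>0$ there is $\eta>0$ with the following property. If a $C^1$ curve $u:[0,+\infty)\to\Sph$ satisfies $|\dot u+\nabla p(u)|\leq\eta$, then there is $z\in\CRIT(p)$ such that $|u(s)-z|<\delta$ for all large $s$.
\end{lemma}

\begin{proof}
Shrinking $\delta$, assume that distinct critical points are more than $2\delta$ apart. Let $m>0$ be a lower bound for $|\nabla p|$ at distance at least $\delta/2$ from $\CRIT(p)$. Around each $z\in\CRIT(p)$ choose a closed cap $D_z\subset\Sph$, of positive radius less than $\delta/2$, on which $|p-p(z)|<m\delta/12$. Choose $\eta>0$ such that $|\nabla p|\geq2\eta$ outside the caps. While $u$ is outside the caps, $|\dot u+\nabla p(u)|\leq\frac12|\nabla p(u)|$, and so
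\begin{equation}\label{eq_descent}
\frac{d}{ds}p(u)\leq-\tfrac12|\nabla p(u)|^2\leq-\tfrac13|\nabla p(u)|\,|\dot u|.
\end{equation}
Since $p$ is bounded, the first inequality shows that $u$ meets the caps at arbitrarily large times.

Among the caps that $u$ meets, take $D_z$ with the least value $p(z)$, say $u(s_0)\in D_z$. We claim that $|u(s)-z|<\delta$ for all $s\geq s_0$. If not, consider the first time after $s_0$ at which $|u-z|=\delta$, and the maximal interval $(s_1,s_2)$ around it on which $u$ is outside the caps. Then $u(s_1)\in D_z$, and $u(s_2)\in D_{z'}$ for some $z'\in\CRIT(p)$. In between, $u$ crosses the shell $\delta/2\leq|u-z|\leq\delta$, where $|\nabla p|\geq m$. By~\eqref{eq_descent},
\[
p(u(s_2))\leq p(u(s_1))-m\delta/6.
\]
The choice of the caps now gives $p(z')<p(z)$, contradicting the choice of $z$.
\end{proof}

\subsection{Completing the proof}

Let $w_*$ be tamed. Choose one $\delta$ for which Lemma~\ref{lem_cone} applies to all of the finitely many $z\in\CRIT(p)$, and let $\eta$ be given by Lemma~\ref{lem_direction}. Let $B$ be an open ball around $w_*$ of radius less than $\delta$, so small that the error term in the second equation of~\eqref{eq_motion} has norm at most $\eta$ on $B$. Then Lemma~\ref{lem_direction} yields
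\[
W(B)\subset\{w_*\}\cup\bigcup_{z\in\CRIT(p)}W_\infty(K(z,\delta)).
\]
The right-hand side has zero measure by Lemma~\ref{lem_cone} and~\eqref{eq_saturation}. This proves Theorem~\ref{thm_local}, and with it Theorem~\ref{thm_strong}, Corollary~\ref{cor_isolated} and Theorem~\ref{thm_main}. \qed

\appendix

\section{Removing tameness in the real-analytic case}\label{app}

Tameness served only to confine a trajectory to one cone. For analytic data this can be done instead by the solution of Thom's gradient conjecture.

\begin{theorem}[Kurdyka--Mostowski--Parusi\'nski {\cite[Section~9]{KMP}}]\label{thm_KMP}
Let $f$ and $g$ be a real-analytic function and a real-analytic Riemannian metric near $0\in\R^d$. If a non-constant gradient trajectory $x(t)$ tends to $0$, then $x(t)/|x(t)|$ has a limit.
\end{theorem}

\begin{theorem}\label{thm_untamed}
Let $(M,g)$ and $f$ be real-analytic, and let $C$ be any set of weakly strict saddle points. Then $W^s_+(C)$ has zero measure. If $C$ is compact, so does $W^s_-(C)$.
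\end{theorem}

This proves~\cite[Conjecture~1.7]{AHW}. We read both assertions of the conjecture as referring to sets of weakly strict saddle points, since otherwise a non-degenerate local minimum would contradict the second.

\begin{proof}
By~\eqref{eq_weak_strong} it suffices to treat $W^s_+(C)$. Write $C=C_0\cup C_1$, where the points of $C_0$ have Morse index zero and those of $C_1$ have positive Morse index. The theorem follows from the three steps below.

\medskip
\noindent\textbf{Step 1.} $W^s_+(\{w_*\})$ has zero measure for each $w_*\in C$.
\medskip

Use the notation of Section~\ref{sec_local}; normal coordinates are now analytic. Cover the compact set $\CRIT(p)$ by finitely many caps $\{|u-z_i|<\delta_i\}$, with $z_i\in\CRIT(p)$ and $\delta_i$ as in Lemma~\ref{lem_cone}. Along a non-constant trajectory tending to $w_*$, the direction $u$ has a limit $z$ by Theorem~\ref{thm_KMP}. By~\eqref{eq_motion} we have $du/ds\to-\nabla p(z)$, and this limit vanishes because $u$ is bounded. So $z$ lies in one of the caps. Therefore $W^s_+(\{w_*\})\subset\{w_*\}\cup\bigcup_iW_\infty(K(z_i,\delta_i))$, a set of zero measure.

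\medskip
\noindent\textbf{Step 2.} $C_0$ is discrete, hence countable.
\medskip

Suppose that points $x_n\neq0$ of $C_0$ tend to $w_*=0\in C_0$. We may assume that $x_n/|x_n|\to z$. Since $Y(x_n)=0$, \eqref{eq_Y} gives $\partial P(z)=0$ and $DY(x_n)\to DH(z)$. Thus $z\in\CRIT(p)$ and $p(z)=0$, so $DH(z)$ has a negative eigenvalue by~\eqref{eq_hessian} and weak strictness. On the other hand, $DY(x_n)=|x_n|^{2-k}D(\nabla f)(x_n)$ is a positive multiple of the Hessian operator of $f$ at $x_n$, so its spectrum lies in $[0,+\infty)$. This contradicts the continuity of eigenvalues.

\medskip
\noindent\textbf{Step 3.} $W^s_+(C_1)$ has zero measure.
\medskip

In normal coordinates at a point of $C_1$, the matrix $A=D(\nabla f)(0)$ is symmetric and has a negative eigenvalue. Choose $c\notin\sigma(A)$ with $\min\sigma(A)<c<0$. Every bounded trajectory satisfies $e^{ct}x(t)\to0$. Hence Lemma~\ref{lem_compare}, applied to $X=\nabla f$ on a small ball $B$, shows that $W(B)$ has zero measure. Countably many such balls cover $C_1$, and~\eqref{eq_saturation} finishes the proof.
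\end{proof}

\end{document}
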